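# A short proof of finite-element error estimates for elliptic control problems with pointwise state and control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Meyer's error estimates for two state-constrained linear-quadratic control problems governed by $-\Delta y+y=u$ with Neumann boundary conditions. The domain is bounded, of class $C^{1,1}$ and of dimension $N=2$ or $3$. The meshes are quasi-uniform and fit the boundary exactly. The controls are piecewise linear if only the state is constrained, and piecewise constant if control bounds are added, in which case a Slater condition is assumed. On sufficiently fine meshes, the $L^2$-error of the control and the $H^1$-error of the state are of order $h^{2-N/2-\varepsilon}$ for every $\varepsilon>0$. One argument covers both problems. It uses no Lagrange multipliers, no derivatives of the optimal control, and no pointwise finite element estimate from the literature.

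**Keywords:** optimal control, state constraints, finite elements, exact penalization, maximum-norm estimates.

## 1. Introduction

This note concerns the finite element approximation of the problems

$$\text{(P)}\qquad \min\ J(y,u)\quad\text{subject to (1) and}\quad y\le y_b,$$

$$\text{(Q)}\qquad \min\ J(y,u)\quad\text{subject to (1) and}\quad y_a\le y\le y_b,\quad u_a\le u\le u_b,$$

where $J(y,u)=\frac12\int_\Omega|y-y_d|^2\,dx+\frac\alpha2\int_\Omega u^2\,dx$ and

$$-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_n y=0\ \text{ on }\partial\Omega. \tag{1}$$

Deckelnick and Hinze (2007) obtained the order $h^{2-N/2-\varepsilon}$ for (P) from the continuous and discrete optimality systems, whose multipliers are measures. Meyer (2008, Theorems 3 and 5) proved this order for full discretizations of both (P) and (Q). He follows Falk (1973) and constructs feasible comparison controls from a Slater point. Multipliers still enter his proof, to show that the optimal control lies in $W^{1,\sigma}(\Omega)$ and, for (P), to bound the discrete controls in that space. This regularity is then exploited through fractional-order and negative-norm approximation estimates. Deckelnick and Hinze (2008) treated piecewise constant controls on smooth domains, again through the optimality systems. All three proofs rely on the maximum-norm theory of the Ritz projection (see Schatz, 1998). For constraints on the gradient of the state, Ortner and Wollner (2011) avoided adjoint variables, starting from known $W^{1,\infty}$-estimates.

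We retain Meyer's use of the Slater point and shorten the rest by three observations.

1. The Slater point yields a variational inequality that may be tested with pairs $(y,u)$ *violating* the state equation. The continuous and discrete solutions can therefore be compared directly.
2. The projection error of the optimal control need not be estimated. It is at most the unknown error $\|\bar u-\bar u_h\|$, and it occurs with a small factor, so it can be absorbed. Only integrability of $\bar u$ is needed.
3. The maximum-norm estimate is needed only for data in $L^r(\Omega)$ with $2\le r<N/(N-2)$. In this range it follows from one weighted energy estimate and the usual duality argument.

Section 2 fixes the setting, and Section 3 lists the textbook facts that we use. Three lemmas are proved in Section 4 and the error estimate in Section 5. Section 6 comments on the sources of the argument and on its scope.

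## 2. Notation and assumptions

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $r'$ for the conjugate exponent. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. With $Dv:=(v,\nabla v)$, the bilinear form of (1) is $a(y,v)=\int_\Omega Dy\cdot Dv\,dx$, and $\|Dv\|=\|v\|_{H^1(\Omega)}$. Generic constants $c$ do not depend on $h$.

**Assumption 1.** *The domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is bounded and of class $C^{1,1}$. The data satisfy $\alpha>0$, $y_d\in L^2(\Omega)$, $y_a,y_b\in C(\bar\Omega)$, and $u_a,u_b\in\mathbb R$.*

**Assumption 2.** *The triangulations $\mathcal T_h$, $0<h\le\operatorname{diam}\Omega$, cover $\bar\Omega$ exactly, with curved elements at the boundary, and are quasi-uniform. That is, every element $T$ has diameter at most $h$ and contains a ball of radius $c_0h$, with $c_0>0$ fixed. As usual, the same is understood for the straight simplex spanned by the nodes of a curved element.*

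Let $V_h$ be the space of continuous functions that are affine on each element. Its nodes are $x_i$, its nodal basis is $\{\phi_i\}$, and $I_hv=\sum_i v(x_i)\phi_i$. For $w\in L^2(\Omega)$, define $Sw\in H^1(\Omega)$ and $S_hw\in V_h$ by

$$a(Sw,v)=(w,v)\quad\forall v\in H^1(\Omega),\qquad a(S_hw,v)=(w,v)\quad\forall v\in V_h.$$

Testing with $v=S_hw$ gives $\|DS_hw\|\le\|w\|$. The two problems are described by the following sets.

| | controls $K\subset L^2(\Omega)$ | states $Y\subset C(\bar\Omega)$ | discrete control space $U_h$ |
|---|---|---|---|
| (P) | $L^2(\Omega)$ | $y\le y_b$ | $V_h$ |
| (Q) | $u_a\le u\le u_b$ | $y_a\le y\le y_b$ | piecewise constants on $\mathcal T_h$ |

In either case the continuous problem and its discretization, called $(\mathrm P_h)$ or $(\mathrm Q_h)$, read

$$\min\{J(Su,u): u\in K,\ Su\in Y\},\qquad \min\{J(S_hu,u): u\in K\cap U_h,\ S_hu\in Y\}.$$

Their solutions are denoted by $\bar u$ and $\bar u_h$, with states $\bar y=S\bar u$ and $\bar y_h=S_h\bar u_h$. Let $\Pi_h$ be the $L^2$-projection onto $U_h$. Then $\Pi_hK\subset K$, because for (Q) the projection takes elementwise means.

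**Assumption 3 (Slater condition).** *There are $\hat u\in K$ and $\tau>0$ such that $Y$ contains the closed ball of $C(\bar\Omega)$ with center $S\hat u$ and radius $\tau$.*

For (Q), this means $y_a+\tau\le S\hat u\le y_b-\tau$. For (P), it always holds: $S$, $S_h$ and $\Pi_h$ reproduce constants, and we take $\hat u\equiv\min y_b-1$ and $\tau=1$.

Throughout, we fix an exponent $q$ and define $\eta$ by

$$2<q<\frac N{N-2},\qquad \eta:=h^{1-N/(2q)},$$

where $N/(N-2)=\infty$ for $N=2$. The upper bound on $q$ is equivalent to $q'>N/2$.

## 3. Known results

Besides the Sobolev embeddings, we use one regularity theorem (Grisvard, 1985, Section 2.4.2).

**Theorem 1.** *Under Assumption 1, for $1<r<\infty$ and $u\in L^r(\Omega)$, equation (1) has a unique solution in $W^{2,r}(\Omega)$, and its norm is at most $c\|u\|_r$.*

In particular, $\|Sw\|_\infty\le c\|w\|_r$ for $r>N/2$.

We also use the following standard consequences of Assumption 2 (see Brenner and Scott, 2008, Chapter 4). First, $|D\phi_i|\le c/h$, and every scalar or vector-valued affine function $p$ satisfies

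$$\sup_T|p|\le c\,h^{-N/r}\|p\|_{L^r(T)},\qquad 1\le r<\infty. \tag{2}$$

Second, for $N/2<r<\infty$,

$$\|y-I_hy\|_r+h\|D(y-I_hy)\|_r+h^{N/r}\|y-I_hy\|_\infty\le c\,h^2\|y\|_{W^{2,r}(\Omega)}. \tag{3}$$

Third, the projection onto piecewise constants satisfies

$$\|v-\Pi_hv\|\le c\,h\|Dv\|. \tag{4}$$

Curved elements cause no difficulty. Estimate (2) only uses that $T$ lies between two balls of radius comparable to $h$. For (3) and (4), extend the function to $\mathbb R^N$ and apply the Bramble–Hilbert lemma on a ball of radius $h$ around each element. These balls have bounded overlap.

## 4. Auxiliary results

The first lemma will be applied to both the continuous and the discrete problem. Its point is that $y$ need not be the state belonging to $u$.

**Lemma 1.** *Let $U\subset L^2(\Omega)$ be closed and convex, and let $A:L^2(\Omega)\to C(\bar\Omega)$ be linear and bounded. Suppose that $u_0\in U$ and that $Y$ contains the closed ball with center $Au_0$ and radius $\tau_0>0$. Then $J(Au,u)$ has a unique minimizer $u^*$ on $\{u\in U: Au\in Y\}$. With $y^*=Au^*$,*

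$$(y^*-y_d,\,y-y^*)+\alpha(u^*,\,u-u^*)\ \ge\ -M\,\|Au-y\|_\infty\qquad\forall\,y\in Y,\ u\in U, \tag{5}$$

*where $M=J_0/\tau_0+(2|\Omega|J_0)^{1/2}$ and $J_0=J(Au_0,u_0)$.*

*Proof.* The objective is continuous and strongly convex, and the feasible set is nonempty, closed and convex. Hence $u^*$ exists and is unique, and the affine function

$$\ell(u):=(y^*-y_d,\,Au-y^*)+\alpha(u^*,\,u-u^*)$$

is nonnegative on the feasible set. By convexity, $\ell(u_0)\le J_0-J(y^*,u^*)\le J_0$.

Let $d=\|Au-y\|_\infty$. If $d=0$, then $u$ is feasible and (5) follows. Otherwise $v=(\tau_0u+du_0)/(\tau_0+d)\in U$ is feasible, since

$$Av=\frac{\tau_0}{\tau_0+d}\,y+\frac d{\tau_0+d}\Big(Au_0+\frac{\tau_0}d(Au-y)\Big)\in Y.$$

Thus $\tau_0\ell(u)+d\,\ell(u_0)\ge0$, and so $\ell(u)\ge-dJ_0/\tau_0$. Replacing $Au$ by $y$ in $\ell(u)$ changes its value by at most $\|y^*-y_d\|\,|\Omega|^{1/2}d\le(2|\Omega|J_0)^{1/2}d$. ∎

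The other two lemmas concern only the linear equation (1).

**Lemma 2.** *Let $2\le r<N/(N-2)$. Then, for all $w\in L^r(\Omega)$,*

$$\|D(S-S_h)w\|_r\le c\,h\|w\|_r,\qquad \|(S-S_h)w\|_\infty\le c\,h^{2-N/r}\|w\|_r .$$

*Proof.* Let $\|w\|_r=1$, and write $e:=(S-S_h)w=\xi-\rho$ with $\xi=I_hSw-S_hw\in V_h$ and $\rho=I_hSw-Sw$. Galerkin orthogonality, Theorem 1 and (3) give

$$a(\xi,v)=a(\rho,v)\quad\forall v\in V_h,\qquad \|\rho\|_r+h\|D\rho\|_r+h^{N/r}\|\rho\|_\infty\le c\,h^2. \tag{6}$$

*Step 1: duality.* Since $r'>N/2$, Theorem 1 and (3) also apply with the exponent $r'$. For $\varphi\in L^2(\Omega)$ they yield

$$(e,\varphi)=a(e,\,S\varphi-I_hS\varphi)\le c\,h\|De\|_r\|\varphi\|_{r'}.$$

Hence $\|e\|_r\le ch\|De\|_r$. With $g:=|D\xi|$, it follows from (6) that

$$\|\xi\|_r\le c\,h\,(\|g\|_r+h). \tag{7}$$

It now suffices to prove $\|g\|_r\le ch$. Indeed, (7) and (2) then give $\|\xi\|_\infty\le ch^{2-N/r}$, and both assertions follow from (6). For $r=2$, take $v=\xi$ in (6). From now on let $r>2$ and $\xi\ne0$.

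*Step 2: a weight.* Let $\kappa\in(0,1]$, to be fixed at the end; no constant below depends on it. Put $\lambda=\kappa/h$, $s=r/(r-2)$, $g_T=\|g\|_{L^\infty(T)}$, and

$$\omega(x):=\max_{T\in\mathcal T_h}\ g_T^{\,r-2}\exp\big(-\lambda\operatorname{dist}(x,T)\big).$$

Then $\omega\ge g^{r-2}$ almost everywhere, and $\omega(x')\le\exp(\lambda|x-x'|)\,\omega(x)$ for all $x,x'$. Therefore

$$|\omega(x')-\omega(x)|\le2\kappa\,\omega(x)\quad\text{if $x$ and $x'$ lie in the same element.} \tag{8}$$

Bounding the maximum by the sum, and using $s\ge1$, $\lambda h\le1$ and (2), we find

$$\int_\Omega\omega^s\,dx\le\sum_T g_T^{\,r}\int_{\mathbb R^N}\exp\big(-\lambda\operatorname{dist}(x,T)\big)\,dx\le c\,\lambda^{-N}\sum_Tg_T^{\,r}\le c\,\kappa^{-N}\|g\|_r^r. \tag{9}$$

*Step 3: the energy estimate.* Let $v=I_h(\omega\xi)$, and define $m$ by $m|_T=\sup_T|\xi|$. By (2), $\|m\|_r\le c\|\xi\|_r$. For $x$ in an element $T$, (8) and $|D\phi_i|\le c/h$ give

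$$|Dv-\omega D\xi|(x)=\Big|\sum_{x_i\in T}\big(\omega(x_i)-\omega(x)\big)\,\xi(x_i)\,D\phi_i(x)\Big|\le c\,\lambda\,\omega(x)\,m(x).$$

Testing (6) with $v$, we obtain

$$\int_\Omega\omega g^2\,dx=\int_\Omega D\xi\cdot(\omega D\xi-Dv)\,dx+\int_\Omega D\rho\cdot Dv\,dx\le c\int_\Omega\omega\,\big(\lambda mg+|D\rho|\,g+\lambda m|D\rho|\big)\,dx.$$

Young's inequality absorbs the terms containing $g$. Hölder's inequality with exponents $s$ and $r/2$ then shows

$$\|g\|_r^r\le\int_\Omega\omega g^2\,dx\le c\int_\Omega\omega\,\big(|D\rho|^2+\lambda^2m^2\big)\,dx\le c\,\|\omega\|_s\big(h^2+\lambda^2\|\xi\|_r^2\big).$$

By (9), $\|\omega\|_s\le c\kappa^{-N/s}\|g\|_r^{r-2}$. Inserting this and (7) yields

$$\|g\|_r^2\le c\,\kappa^{-N/s}\big(h^2+\kappa^2\|g\|_r^2\big).$$

In our range of $r$ we have $N/s=N(1-2/r)<2$. We can therefore fix $\kappa$, independently of $h$ and $w$, so that $c\kappa^{2-N/s}\le\frac12$. This gives $\|g\|_r\le ch$. ∎

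**Lemma 3.** *For both choices of $U_h$,*

$$\|(S-S_h)w\|_\infty\le c\,\eta^2\|w\|_q\qquad\forall w\in L^q(\Omega), \tag{10}$$

$$\|(S-S_h)w\|_\infty\le c\,\eta\,\|w\|\qquad\forall w\in L^2(\Omega), \tag{11}$$

$$\|S_h(w-\Pi_hw)\|_\infty\le c\,\eta\,\|w-\Pi_hw\|\qquad\forall w\in L^2(\Omega). \tag{12}$$

*Proof.* Estimates (10) and (11) are Lemma 2 with $r=q$ and $r=2$, since $h^{2-N/2}=h^{1-N/(2q')}\eta\le c\eta$.

For (12), let $z=S_h(w-\Pi_hw)$. If $U_h=V_h$, then $z=0$. For piecewise constants, (4) gives

$$\|Dz\|^2=(w-\Pi_hw,\,z-\Pi_hz)\le c\,h\,\|w-\Pi_hw\|\,\|Dz\|.$$

By (2) and the embedding $H^1(\Omega)\hookrightarrow L^{2q}(\Omega)$, we have $\|z\|_\infty\le ch^{-N/(2q)}\|Dz\|$. These two bounds imply (12). ∎

## 5. Convergence analysis

**Theorem 2.** *Let Assumptions 1–3 hold, and let $2<q<N/(N-2)$. Problems (P), (Q) and $(\mathrm P_h)$ have unique solutions, and there is $h_0>0$ such that $(\mathrm Q_h)$ has a unique solution for $h\le h_0$. Moreover,*

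$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C\,h^{1-N/(2q)} \tag{13}$$

*for all $h$ in case of (P), and for $h\le h_0$ in case of (Q). The constant $C$ depends only on $q$, $\Omega$, $c_0$, the data, $\hat u$ and $\tau$.*

*Proof.* *Step 1: the two variational inequalities.* Lemma 1 applies to the continuous problem with $(A,U,u_0,\tau_0)=(S,K,\hat u,\tau)$. By (11) and (12),

$$\|S\hat u-S_h\Pi_h\hat u\|_\infty\le c\,\eta\|\hat u\|\le\tau/2\qquad\text{for }h\le h_0,$$

if $h_0$ is small enough. For (P), the left-hand side vanishes for every $h$. Hence Lemma 1 also applies to the discrete problem, with $(S_h,\,K\cap U_h,\,\Pi_h\hat u,\,\tau/2)$. Since $\|S_h\Pi_h\hat u\|\le\|\Pi_h\hat u\|\le\|\hat u\|$, one constant $M$, independent of $h$, serves in both versions of (5).

*Step 2: $\bar u\in L^q(\Omega)$.* For (Q), the control is bounded. For (P), take $(y,u)=(\bar y,\bar u-w)$ in the continuous version of (5). As $q'>N/2$, this gives

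$$\alpha(\bar u,w)\le M\|Sw\|_\infty\le c\|w\|_{q'}\qquad\forall w\in L^2(\Omega),$$

and therefore $\|\bar u\|_q\le c$.

*Step 3: comparison.* Let $E=\|\bar u-\bar u_h\|$. Test the continuous version of (5) with $(\bar y_h,\bar u_h)$ and the discrete version with $(\bar y,\Pi_h\bar u)$. Since $(\bar u_h,\Pi_h\bar u)=(\bar u_h,\bar u)$, the sum of the two inequalities is

$$\|\bar y-\bar y_h\|^2+\alpha E^2\le M\Big(\|(S-S_h)\bar u_h\|_\infty+\|S\bar u-S_h\Pi_h\bar u\|_\infty\Big).$$

Because $\bar u_h\in U_h$, we have $\|\bar u-\Pi_h\bar u\|\le E$. Lemma 3 and Step 2 thus give

$$\|(S-S_h)\bar u_h\|_\infty\le\|(S-S_h)\bar u\|_\infty+\|(S-S_h)(\bar u_h-\bar u)\|_\infty\le c\eta^2+c\eta E,$$

$$\|S\bar u-S_h\Pi_h\bar u\|_\infty\le\|(S-S_h)\bar u\|_\infty+\|S_h(\bar u-\Pi_h\bar u)\|_\infty\le c\eta^2+c\eta E.$$

Consequently $\alpha E^2\le c\eta^2+c\eta E$, that is, $E\le c\eta$. Finally, Lemma 2 with $r=2$ yields

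$$\|D(\bar y-\bar y_h)\|\le\|D(S-S_h)\bar u\|+\|DS_h(\bar u-\bar u_h)\|\le c\,h\|\bar u\|+E\le c\eta.\qquad∎$$

**Remark 1.** For $h>h_0$, problem $(\mathrm Q_h)$ may have no feasible point. If it has one, (13) remains true with a larger $C$, because the control bounds keep the left-hand side bounded.

**Corollary 1.** *In the setting of Theorem 2, the left-hand side of (13) is at most $C_\sigma h^{1+N/2-N/\sigma}$ for every $1\le\sigma<N/(N-1)$, and at most $C_\varepsilon h^{2-N/2-\varepsilon}$ for every $\varepsilon>0$.*

*Proof.* As $q$ increases to $N/(N-2)$, the exponent $1-N/(2q)$ increases to $2-N/2$. Each of the stated exponents is smaller than $2-N/2$, and $h\le\operatorname{diam}\Omega$. ∎

This contains Theorems 3 and 5 and Corollaries 2 and 5 of Meyer (2008). His additional requirement that the Slater point belong to $W^{1,\sigma}(\Omega)$ is not needed.

## 6. Discussion of the error estimates

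### 6.1. Sources of the argument

The convex combination in Lemma 1 is the device behind the two-way feasibility of Meyer (2008, Lemma 11). The passage from a Slater point to error bounds and exact penalties is classical; see Robinson (1975). Deckelnick and Hinze (2007) already reduce the error, in the semi-discrete case, to the maximum-norm error at the exact control. A counterpart of (12) is the $H^1$-bound for the discrete adjoint state in Deckelnick and Hinze (2008). What removes the need for multipliers and for derivatives of $\bar u$ here is the combination of (5) with the bound $\|\bar u-\Pi_h\bar u\|\le E$.

Estimates of the type in Lemma 2 are well known, and for a larger range of exponents; see Rannacher and Scott (1982) and Schatz (1998). Testing with an interpolated weighted error goes back to Nitsche and Schatz (1974) and Natterer (1975). The nodal identity in Step 3 of that lemma also appears in Diening, Rolfes and Salgado (2026, Lemma 3.5). Building the weight from the function to be estimated follows the extrapolation idea of Rubio de Francia (1984). Our proof is short because, in the range needed here, the loss $\kappa^{-N/s}$ caused by the weight is outweighed by the gain $\kappa^2$ from duality. No estimates for Green's functions are required.

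### 6.2. Scope

The space $U_h$ enters only through the inclusion $\Pi_hK\subset K$, estimate (12), and the reproduction of constants. Hence the same proof gives (13) for (P) with piecewise constant controls, and for both problems with undiscretized controls.

We do not reprove the sharper rates that are known in related settings. These include $h|\log h|$ for $N=2$ and $h^{1/2}$ for $N=3$ on smooth domains (Deckelnick and Hinze, 2008), and $h|\log h|$ in both dimensions under further assumptions on the data (Casas, Mateos and Vexler, 2014). Nor do we treat the variants in Section 7 of Meyer (2008), such as discretized data, polygonal domains, or the higher semi-discrete rate in three dimensions.
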